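\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\what}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Training Guarantees of Neural Network Two-Sample Tests\\ by Loss Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two main guarantees of Khurana, Cheng and Cloninger for a two-sample test whose network is trained by gradient flow: the power tends to one, and a given deviation level is reached earlier under the alternative than under the null. The proof has two steps. The population statistic is at least the loss dissipated by training, and the finite-sample flow follows the population flow. Neither step linearizes the network or uses matrix concentration. The formal statements in the original paper contain an inverted eigenvalue and are false as printed. We give a counterexample, and we prove the corrected statements with smaller constants, for which their hypotheses can be met.
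\end{abstract}

\section{Introduction}

A two-sample test decides from data whether two distributions $p$ and $q$ are equal. One way to build such a test is to train a neural network to output $1$ on samples from $p$ and $-1$ on samples from $q$, and then to compare its average outputs on the two distributions. Training time matters, since a large network may eventually separate two samples of the same distribution.

Khurana, Cheng and Cloninger \cite{KCC} studied this test through the zero-time neural tangent kernel (NTK) $K_0$. Their main result says that if $f^*=(p-q)/(p+q)$ has enough weight on the leading eigenfunctions of $K_0$, then a true difference is found before a spurious one, and the power tends to one. This paper gives a simpler proof.

\subsection{Main Contributions}

Let $\what T(t)$ be the statistic at training time $t$. Let $f_k^*$ be the projection of $f^*$ onto the first $k$ eigenfunctions of $K_0$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_k>0$. The constants $R$ and $\beta$ describe the smoothness of the network and are defined in Section~\ref{sec:notation}. We prove Theorems 1.1 and 1.2 of \cite{KCC} in the following form.

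\begin{theorem}[Test Power]\label{thm:intropower}
Suppose $f_k^*\neq0$. For every level $\alpha\in(0,1)$ and every training time $t\in(0,R^2]$, the power of the level-$\alpha$ test tends to $1$ as the sample sizes tend to infinity.
\end{theorem}

\begin{theorem}[Test Time]\label{thm:introtime}
Let $\epsilon>0$ and $0<\gamma<R^2$, and suppose
\[
\|f_k^*\|_{L^2(p+q)}^2\ \ge\ \frac{2\epsilon}{\lambda_k}\max\Big\{2\beta,\frac1{R^2-\gamma}\Big\}.
\]
Let $t^-(\epsilon)$ and $t^+(\epsilon)$ be the times at which $\what T$ first reaches $\epsilon$ under this alternative and under the null. Then $t^+(\epsilon)-t^-(\epsilon)\ge\gamma$ with probability tending to $1$.
\end{theorem}

Our contributions are as follows.
\begin{enumerate}
\item We prove finite-sample versions of both results (Theorems~\ref{thm:time} and~\ref{thm:power}). They cover evaluation on the training set, the test set and the population, with failure probabilities no larger than those in \cite{KCC}. Beyond calculus, we use only the inequalities of Gr\"onwall and McDiarmid.
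\item The formal versions in \cite{KCC}, Corollaries 6.9 and 6.10, cannot be proved as printed, because they are false. Correcting the eigenvalue alone makes their hypotheses unsatisfiable (Proposition~\ref{prop:printed}). Corollary~\ref{cor:spectral} proves them in their original form, with the eigenvalue corrected and with a linear error constant that may tend to zero with the sample sizes.
\end{enumerate}

\subsection{Structure of the paper}

Section~\ref{sec:previous} reviews earlier work and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:dynamics} bounds the population statistic from below, and Section~\ref{sec:approx} transfers the bound to finite samples. Section~\ref{sec:main} gives the time and power results. All proofs are in the appendices. Theorems~\ref{thm:intropower} and~\ref{thm:introtime} need only Appendices~\ref{app:pop} and~\ref{app:real}.

\section{Previous Works and Our Work}\label{sec:previous}

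\subsection{Previous Works}

\paragraph{Classification and two-sample testing.}
Tests built from classifiers were studied in \cite{Friedman,LO}, and the difference of mean network outputs was analyzed in \cite{CC}. Recent tests with learned witness functions include \cite{HuLin,ZeroFlow}. Two earlier observations are close to our first step. K\"ubler et al.\ \cite{Kubler} relate the squared loss of a witness function to its signal-to-noise ratio. Cheng and Xie \cite{CX} train with a linear loss, for which the statistic is the normalized decrease of the loss. They show that for short times it approximates the squared maximum mean discrepancy (MMD, \cite{Gretton}) of $K_0$. That MMD is our signal strength $\Delta$.

\paragraph{Training dynamics.}
The NTK is due to \cite{Jacot}. The comparison of a network with its linearization is developed in \cite{Chizat,Repasky}, and \cite{KCC} follows this route. Our second step instead compares the empirical trajectory with the population trajectory. This device appears for kernel least squares in \cite{Yao}, and Amir, Livni and Srebro \cite{ALS} use it to obtain dimension-free bounds for convex losses. We use a continuous-time version for smooth losses. The argument that keeps the flow inside a ball is standard and also appears in \cite{KCC}.

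\subsection{Difference of Our Work from the Earlier Proof}

The only earlier argument for these guarantees that we know of is the one in \cite{KCC}. It solves an auxiliary kernel dynamics spectrally and compares the trained network with it through a six-term decomposition and the matrix Bernstein inequality. It then invokes monotonicity of the statistic, under a further assumption.

We do not need the statistic to be monotone, because it dominates the dissipated loss, which is monotone automatically. We do not need the auxiliary dynamics, because the initial rate of dissipation is already $\ip{f^*}{K_0f^*}$. Finally, we measure sampling errors only along a deterministic path, so one scalar concentration bound suffices and the number of parameters does not enter. The price is a factor $e^{\beta t}$ in the sampling error. It is at most $e$ on the time scale of detection (Remark~\ref{rem:size}).

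\section{Notation and Background}\label{sec:notation}

We have independent i.i.d.\ training samples of sizes $n_p,n_q$ from the densities $p,q$, with empirical measures $\what p,\what q$. We also have test samples of sizes $m_p,m_q$, with empirical measures $\what p_{test},\what q_{test}$. All distributions considered, null or alternative, are supported in a set $\mathcal X\subseteq\R^d$. The network is $f(x,\theta)$ with $\theta\in\R^{M_\Theta}$. Gradients are taken in $\theta$, and $B_R$ is the closed ball of radius $R$ about the initialization $\theta_0$.

\begin{assumption}[Initialization and Gradient Condition]\label{ass}
There are $R,L_1,L_2>0$ such that for all $x\in\mathcal X$ and $\theta,\theta'\in B_R$,
\[
f(x,\theta_0)=0,\qquad \|\nabla f(x,\theta)\|\le L_1,\qquad
\|\nabla f(x,\theta)-\nabla f(x,\theta')\|\le L_2\|\theta-\theta'\|.
\]
\end{assumption}

This is our only standing assumption. It consists of Assumptions 4.1 and 5.2 of \cite{KCC}, whose bounds extend from the open ball by continuity. As in the approximation results of \cite{KCC}, we work with times $t\le R^2$. Set
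\[
b=1+L_1R,\qquad \beta=2(L_1^2+bL_2).
\]

Norms and inner products of functions are those of $L^2(p+q)$. The kernel $K_0(x,x')=\ip{\nabla f(x,\theta_0)}{\nabla f(x',\theta_0)}$ defines a positive semidefinite operator of finite rank on this space. Let $\lambda_1\ge\dots\ge\lambda_M>0$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\phi_\ell$. For $k\le M$ put $f_k^*=\sum_{\ell\le k}\ip{f^*}{\phi_\ell}\phi_\ell$. Define
\[
\Delta=\Big\|\int\nabla f(x,\theta_0)\,d(p-q)(x)\Big\|\le 2L_1 .
\]
Since $p-q=f^*(p+q)$, expanding the square gives
\begin{equation}\label{eq:Delta}
\Delta^2=\ip{f^*}{K_0f^*}=\sum_\ell\lambda_\ell\ip{f^*}{\phi_\ell}^2\ \ge\ \lambda_k\|f_k^*\|^2 .
\end{equation}

\subsection{Motivating Example}\label{sec:example}

Take $f(x,\theta)=\ip{\theta}{x}$ on $\mathcal X=[-1,1]^2$, with $\theta_0=0$. Assumption~\ref{ass} holds with $L_1=\sqrt2$ and any $R,L_2>0$. For $0<\sigma<1$, let $p$ be uniform on $[-1,1]\times[0,\sigma]$ and let $q$ be uniform on $[-1,1]\times[-\sigma,0]$. Then $f^*=\operatorname{sign}(x_2)$, the eigenfunctions are multiples of $x_1$ and $x_2$, and
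\[
\lambda_1=\tfrac23,\qquad\lambda_2=\tfrac23\sigma^2,\qquad\|f^*\|^2=2,\qquad\|f_2^*\|^2=\tfrac32,\qquad\Delta^2=\sigma^2 .
\]
Training on the population gives the statistic $\frac32(1-e^{-\lambda_2t})$. A small level $\epsilon$ is therefore reached at time about $\epsilon/\Delta^2$. Theorem~\ref{thm:time} guarantees detection by twice this time for a general network.

\subsection{Relating the Loss and the Statistic}

For a pair $\nu=(\nu_+,\nu_-)$ of probability measures on $\mathcal X$, the loss and the statistic are
\[
\cL_\nu(\theta)=\frac12\int(f-1)^2\,d\nu_++\frac12\int(f+1)^2\,d\nu_-,\qquad
S_\nu(\theta)=\int f\,d(\nu_+-\nu_-),
\]
where $f=f(\cdot,\theta)$. Note that $\cL_\nu(\theta_0)=1$. Expanding the squares gives the inequality on which our proof rests:
\begin{equation}\label{eq:key}
S_\nu(\theta)=1-\cL_\nu(\theta)+\frac12\int f^2\,d(\nu_++\nu_-)\ \ge\ \cL_\nu(\theta_0)-\cL_\nu(\theta).
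\end{equation}

\section{The Two Training Dynamics}\label{sec:dynamics}

Both dynamics are gradient flows $\dot\vartheta=-\nabla\cL_\nu(\vartheta)$ with $\vartheta(0)=\theta_0$. (Some displays in \cite{KCC} carry an extra factor $\frac12$, which only rescales time.)

\begin{lemma}[Gradient Flow Bounds]\label{lem:flow}
Let $\nu$ be any pair. On $B_R$ we have $|f\pm1|\le b$, the function $S_\nu$ is $2L_1$-Lipschitz, and $\nabla\cL_\nu$ is $\beta$-Lipschitz. On $[0,R^2]$ the flow exists, is unique, stays in $B_R$, and has speed at most $2L_1$.
\end{lemma}

\subsection{Realistic Dynamics}

Let $\what\theta(t)$ be the flow of $\what\cL=\cL_{(\what p,\what q)}$. We write $\what T(t)=S_\nu(\what\theta(t))$, where the evaluation pair $\nu$ is any fixed one of
\[
(\what p,\what q),\qquad(\what p_{test},\what q_{test}),\qquad(p,q).
\]
These choices give the statistics $\what T_{train}$, $\what T_{test}$ and $\what T_{pop}$ of \cite{KCC}. All our guarantees hold for each of them.

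\subsection{Population Dynamics}

Let $\theta(t)$ be the flow of $\cL=\cL_{(p,q)}$. Put $u(x,t)=f(x,\theta(t))$ and $T(t)=S_{(p,q)}(\theta(t))$. These objects are deterministic.

\begin{proposition}[Population Statistic Bound]\label{prop:signal}
If $\Delta=0$, and in particular if $p=q$, then $T\equiv0$. In general, for $0\le t\le R^2$,
\[
T(t)\ \ge\ g(t):=\Delta^2\,\frac{1-e^{-2\beta t}}{2\beta}.
\]
\end{proposition}

Lemma~\ref{lem:flow} and Proposition~\ref{prop:signal} are proved in Appendix~\ref{app:pop}.

\section{Realistic Dynamics Approximation}\label{sec:approx}

Fix $A>0$. In the sums below, $N$ runs over the sizes of the samples in use: $n_p,n_q$, together with $m_p,m_q$ in the case of test evaluation. Define
\[
\rho=\sum_NN^{-A},\qquad
\eta=\sum_N\frac{1+\sqrt{2\log(2N^A)}}{\sqrt N},\qquad
\delta(h)=6bL_1^2\,he^{\beta h}\,\eta .
\]
For fixed $h$, all three tend to zero as the sample sizes grow.

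\begin{proposition}[Realistic Statistic Approximation]\label{prop:noise}
Let $0<h\le R^2$. For any $p$ and $q$, with probability at least $1-\rho/2$,
\[
\sup_{0\le t\le h}|\what T(t)-T(t)|<\delta(h).
\]
\end{proposition}

The proof is in Appendix~\ref{app:real}.

\section{Test Statistic Time and Power Analysis}\label{sec:main}

Write $\what T_{alt}$ for the statistic under the alternative $(p,q)$, to which $\Delta$, $g$ and $f^*$ now refer. Write $\what T_{null}$ for the statistic when both distributions equal an arbitrary law on $\mathcal X$. The two runs may be coupled in any way. Let $t^-(\epsilon)$ and $t^+(\epsilon)$ be the first times at which $\what T_{alt}$ and $\what T_{null}$ reach $\epsilon$. If this has not happened by time $R^2$, we set the time equal to $R^2$. This convention can only understate the separation proved below.

\subsection{Realistic Time Analysis}

\begin{theorem}[Detection Times]\label{thm:time}
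Let $\epsilon>0$ satisfy $\Delta^2\ge4\beta\epsilon$, which holds if $\|f_k^*\|^2\ge4\beta\epsilon/\lambda_k$. Put $t_\epsilon=2\epsilon/\Delta^2$. Let $t_\epsilon\le h\le R^2$, and let the samples be large enough that $\delta(h)\le\epsilon/4$. Then with probability at least $1-\rho$,
\[
\what T_{alt}(t)>\epsilon\ \text{ for all }t\in[t_\epsilon,h],\qquad
|\what T_{null}(t)|<\epsilon/4\ \text{ for all }t\in[0,h].
\]
On this event $t^+(\epsilon)-t^-(\epsilon)\ge h-t_\epsilon$.
\end{theorem}

Theorem~\ref{thm:introtime} is the case $h=t_\epsilon+\gamma$, since its hypothesis and \eqref{eq:Delta} give $\Delta^2\ge4\beta\epsilon$ and $h\le R^2$. The case $h=R^2$ shows that, for large samples, the statistic stays above $\epsilon$ for the rest of the time range.

\begin{remark}\label{rem:size}
The separations considered in \cite{KCC} satisfy $\gamma\le\epsilon/(4\sqrt2L_1^2)\le t_\epsilon$. For these, $h=t_\epsilon+\gamma\le2t_\epsilon\le1/\beta$. The condition $\delta(h)\le\epsilon/4$ then follows from $96e\,bL_1^2\eta\le\Delta^2$, which involves neither $\epsilon$ nor $M_\Theta$.
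\end{remark}

\subsection{Realistic Statistical Power Analysis}

\begin{theorem}[Power]\label{thm:power}
Fix $t\in(0,R^2]$ and $\alpha\in(0,1)$. Let $\tau$ be the smallest threshold with $\P(|\what T_{null}(t)|>\tau)\le\alpha$, or any threshold with $\P(\what T_{null}(t)>\tau)=\alpha$. If $\rho\le\alpha$ and $2\delta(t)\le g(t)$, then
\[
\P\big(\what T_{alt}(t)>\tau\big)\ge1-\rho .
\]
\end{theorem}

If $f_k^*\ne0$, then $g(t)>0$ by \eqref{eq:Delta}. Both conditions then hold for large samples, and Theorem~\ref{thm:intropower} follows. Theorems~\ref{thm:time} and~\ref{thm:power} are proved in Appendix~\ref{app:real}.

\subsection{Spectral Form of the Guarantees}

It remains to treat the formal statements of \cite{KCC}, which are phrased through a spectral detection time. For a nonempty $I\subseteq\{1,\dots,M\}$, let $F_I=\sum_{\ell\in I}\ip{f^*}{\phi_\ell}^2$ and $\lambda_I=\min_{\ell\in I}\lambda_\ell$. For $0<\epsilon<\|f_k^*\|^2/2$, define
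\begin{equation}\label{eq:tstar}
t^*=\min_{I:\,F_I>2\epsilon}\ \frac1{\lambda_I}\log\frac{F_I}{F_I-2\epsilon}.
\end{equation}
We say that the \emph{norm condition holds at} $r>0$ if
\begin{equation}\label{eq:norm}
\|f_k^*\|^2>\frac{2\epsilon\,e^{\lambda_kr}}{e^{\lambda_kr}-1}.
\end{equation}
Since $\lambda_IF_I\le\Delta^2$, we have $t_\epsilon\le t^*$. So the detection time in Theorem~\ref{thm:time} is never later than the spectral one. To cover the whole range $\epsilon<\|f_k^*\|^2/2$, we replace Proposition~\ref{prop:signal} by the following deterministic bound. It is a variant of \cite[Corollary 5.7]{KCC}, and we prove it directly.

\begin{lemma}[Spectral Bound]\label{lem:spectral}
For $t\le R^2$ and every $I$,
\[
T(t)\ge F_I(1-e^{-\lambda_It})-4L_1L_2\|f^*\|\,t^{3/2}.
\]
\end{lemma}

\begin{corollary}[Spectral Time and Power Analysis]\label{cor:spectral}
Let $0<\epsilon<\|f_k^*\|^2/2$. Take any constants
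\[
C^+\ge6bL_1^2e^{\beta R^2}\eta,\qquad C^-\ge C^++4L_1L_2\|f^*\|,
\]
and suppose that the norm condition holds at $s_\epsilon=\min_{a\in\{1,5/2\}}(\epsilon/C^-)^{1/a}$. Then $t^*<s_\epsilon$, and the following hold.
\begin{enumerate}
\item For each $t\in[t^*,s_\epsilon]$ with $t\le R^2$, we have $\what T_{alt}(t)>\epsilon>|\what T_{null}(t)|$ with probability at least $1-\rho$. In particular, every threshold $\tau\le\epsilon$ gives power at least $1-\rho$.
\item Let $0<\gamma<\epsilon/C^+$ with $t^*+\gamma\le R^2$. If the norm condition also holds at $\epsilon/C^+-\gamma$, then $t^+(\epsilon)-t^-(\epsilon)\ge\gamma$ with probability at least $1-\rho$.
\end{enumerate}
\end{corollary}

Parts 1 and 2 correspond to Corollaries 6.10 and 6.9 of \cite{KCC}, where the restriction to times at most $R^2$ is inherited from earlier propositions. The printed statements differ from ours in two respects.

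First, they have the reciprocal of each eigenvalue in \eqref{eq:tstar} and \eqref{eq:norm}. This comes from the last step in the proof of \cite[Proposition 4.6]{KCC}, which multiplies by the eigenvalue instead of dividing.

Second, they use particular constants with $C^-\ge C^+\ge4\sqrt2L_1^2$, determined by $L_1,L_2,\|f^*\|,A,M_\Theta$ and the sample sizes. For large samples those constants are admissible above, but we also allow $C^+\to0$. The hypotheses can then be met. In Section~\ref{sec:example}, for instance, every $\epsilon<3/4$ is covered by taking $L_2$ small, $R$ large, and then the samples large. Both changes are needed.

\begin{proposition}[The Printed Statements]\label{prop:printed}
Corollaries 6.9 and 6.10 of \cite{KCC} are false as printed. If the eigenvalues are corrected and the constants are kept, their hypotheses are never satisfied.
\end{proposition}

The three results of this subsection are proved in Appendix~\ref{app:spectral}.

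\begin{thebibliography}{99}
\bibitem{ALS} I.~Amir, R.~Livni and N.~Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328, 2022.
\bibitem{CC} X.~Cheng and A.~Cloninger. Classification logit two-sample testing by neural networks for differentiating near manifold densities. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{CX} X.~Cheng and Y.~Xie. Neural tangent kernel maximum mean discrepancy. \emph{NeurIPS}, 2021.
\bibitem{Chizat} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{Friedman} J.~H. Friedman. On multivariate goodness-of-fit and two-sample testing. SLAC technical report, 2004.
\bibitem{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.
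\bibitem{HuLin} X.~Hu and Z.~Lin. Neural Wasserstein two-sample tests. arXiv:2601.21732, 2026.
\bibitem{Jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{KCC} V.~Khurana, X.~Cheng and A.~Cloninger. Training guarantees of neural network classification two-sample tests by kernel analysis. arXiv:2407.04806, 2024.
\bibitem{Kubler} J.~M. K\"ubler, V.~Stimper, S.~Buchholz, K.~Muandet and B.~Sch\"olkopf. AutoML two-sample test. \emph{NeurIPS}, 2022.
\bibitem{LO} D.~Lopez-Paz and M.~Oquab. Revisiting classifier two-sample tests. \emph{ICLR}, 2017.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{Repasky} M.~Repasky, X.~Cheng and Y.~Xie. Neural Stein critics with staged $L^2$-regularization. \emph{IEEE Trans. Inform. Theory} 69, 2023.
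\bibitem{ZeroFlow} Y.~Wang, L.~Wang, S.~Liu and T.~Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026.
\bibitem{Yao} Y.~Yao, L.~Rosasco and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.} 26, 2007.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:dynamics}}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
On $B_R$, the function $f(x,\cdot)$ is $L_1$-Lipschitz and vanishes at $\theta_0$. Hence $|f\pm1|\le b$, and $(f\pm1)\nabla f$ is $(L_1^2+bL_2)$-Lipschitz. Integrating gives the Lipschitz bounds for $S_\nu$ and for
\[
\nabla\cL_\nu=\int(f-1)\nabla f\,d\nu_++\int(f+1)\nabla f\,d\nu_- .
\]
So the flow $\vartheta$ exists and is unique until it meets the boundary of $B_R$. Up to that time,
\begin{equation}\label{eq:energy}
\int_0^t\|\dot\vartheta(s)\|^2\,ds=\cL_\nu(\theta_0)-\cL_\nu(\vartheta(t))\le1 .
\end{equation}
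By Cauchy--Schwarz, $\|\vartheta(t)-\theta_0\|\le\sqrt t$, so the boundary is not met before time $R^2$. Cauchy--Schwarz also gives $\|\nabla\cL_\nu\|\le2L_1\sqrt{\cL_\nu}$, and $\cL_\nu\le1$ along the flow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
The velocity $v(t)=-\nabla\cL(\theta(t))$ has $\|v(0)\|=\Delta$. If $\Delta=0$, the flow stays at $\theta_0$ and $T\equiv0$. In general, since $\nabla\cL$ is $\beta$-Lipschitz, $v$ is Lipschitz in time with $\|\dot v\|\le\beta\|v\|$ almost everywhere. Thus $e^{2\beta t}\|v(t)\|^2$ is nondecreasing. By \eqref{eq:key} and \eqref{eq:energy},
\[
T(t)\ge\int_0^t\|v(s)\|^2\,ds\ge\Delta^2\int_0^te^{-2\beta s}\,ds=g(t).\qedhere
\]
\end{proof}

\section{Proofs for Realistic Dynamics}\label{app:real}

We use McDiarmid's inequality \cite{McD}. If $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $c$, then $\P(Z>\E Z+r)\le\exp(-2r^2/(Nc^2))$ for all $r>0$.

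\begin{proof}[Proof of Proposition~\ref{prop:noise}]
\textbf{Sampling error on the population path.} Consider one of the samples in use. Let $N$ be its size, $\mu$ its law, $\what\mu$ its empirical measure and $y=\pm1$ its label. Define
\begin{align*}
G(x,s)&=\Big(2L_1\big(u(x,s)-y\big)\nabla f(x,\theta(s)),\ \partial_su(x,s)\Big)\in\R^{M_\Theta}\times\R,\\
Z&=\int_0^h\Big\|\int G(x,s)\,d(\what\mu-\mu)(x)\Big\|\,ds .
\end{align*}
The function $G$ does not depend on the data. Lemma~\ref{lem:flow} gives $|u-y|\le b$ and $|\partial_su|\le2L_1^2$, so $\|G\|\le V:=3bL_1^2$. The inner integral is an average of $N$ independent centered vectors, so its mean square norm is at most $V^2/N$. Hence $\E Z\le Vh/\sqrt N$. Changing one sample point changes $Z$ by at most $2Vh/N$. By McDiarmid's inequality,
\[
\P\bigg(Z>Vh\,\frac{1+\sqrt{2\log(2N^A)}}{\sqrt N}\bigg)\le\frac1{2N^A}.
\]
Let $W$ be the sum of the variables $Z$ over the samples in use. Then $W\le Vh\eta$ with probability at least $1-\rho/2$. We work on this event and take $t\le h$.

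\textbf{Parameters.} The first component of $G$, for the two training samples, gives
\[
\int_0^h\|\nabla\what\cL(\theta(s))-\nabla\cL(\theta(s))\|\,ds\le\frac W{2L_1}.
\]
Subtract the two flow equations and use that $\nabla\what\cL$ is $\beta$-Lipschitz. This yields
\[
\|\what\theta(t)-\theta(t)\|\le\frac W{2L_1}+\beta\int_0^t\|\what\theta(s)-\theta(s)\|\,ds .
\]
By Gr\"onwall's inequality, $2L_1\|\what\theta(t)-\theta(t)\|\le e^{\beta h}W$.

\textbf{Statistic.} Let $\nu$ be the evaluation pair. Since $u(x,t)=\int_0^t\partial_su(x,s)\,ds$, the second component of $G$ gives $|S_\nu(\theta(t))-T(t)|\le W$. (For $\nu=(p,q)$ this difference is zero.) Since $S_\nu$ is $2L_1$-Lipschitz,
\[
|\what T(t)-T(t)|\le2L_1\|\what\theta(t)-\theta(t)\|+W\le(e^{\beta h}+1)Vh\eta<\delta(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Apply Propositions~\ref{prop:signal} and~\ref{prop:noise} to both runs. With probability at least $1-\rho$, we have $|\what T_{null}|<\epsilon/4$ and $\what T_{alt}>g-\epsilon/4$ on $[0,h]$. Put $z=2\beta t_\epsilon\le1$. For $t\ge t_\epsilon$,
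\[
g(t)\ge g(t_\epsilon)=2\epsilon\,\frac{1-e^{-z}}z\ge2\epsilon(1-e^{-1})>\frac{5\epsilon}4 .
\]
So $\what T_{alt}>\epsilon$ on $[t_\epsilon,h]$. In particular $t^-(\epsilon)\le t_\epsilon$, while $t^+(\epsilon)\ge h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Apply the same two propositions with $h=t$. Under the null, $\P(|\what T_{null}(t)|\ge\delta(t))\le\rho/2<\alpha$, so either choice of threshold satisfies $\tau\le\delta(t)$. Under the alternative, with probability at least $1-\rho/2$,
\[
\what T_{alt}(t)>g(t)-\delta(t)\ge\delta(t)\ge\tau.\qedhere
\]
\end{proof}

\section{Proofs for the Spectral Form}\label{app:spectral}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Let $w_s=f^*-u(\cdot,s)$, and let $K_s$ be the tangent kernel at $\theta(s)$. Up to a constant, $\cL(\theta)$ equals $\frac12\|f^*-f(\cdot,\theta)\|^2$. Hence $\partial_sw_s=-K_sw_s$ and $\|w_s\|\le\|f^*\|\le\sqrt2$. Pointwise,
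\[
|K_s-K_0|\le2L_1L_2\|\theta(s)-\theta_0\|\le2L_1L_2\sqrt s .
\]
As $p+q$ has mass $2$, the operator norm of $K_s-K_0$ is at most $4L_1L_2\sqrt s$. Variation of constants gives
\[
T(t)=\ip{f^*}{f^*-w_t}=\ip{f^*}{f^*-e^{-tK_0}f^*}+\int_0^t\ip{f^*}{e^{-(t-s)K_0}(K_s-K_0)w_s}\,ds .
\]
The first term equals $\sum_\ell(1-e^{-\lambda_\ell t})\ip{f^*}{\phi_\ell}^2\ge F_I(1-e^{-\lambda_It})$. The second has absolute value at most $\frac83L_1L_2\|f^*\|^2t^{3/2}\le4L_1L_2\|f^*\|t^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Taking $I=\{1,\dots,k\}$ in \eqref{eq:tstar} shows that the norm condition at $r$ implies $t^*<r$. For $t$ as in part 1,
\[
\delta(t)+4L_1L_2\|f^*\|t^{3/2}\le C^-\max\{t,t^{5/2}\}\le\epsilon ,
\]
and the minimizing set in \eqref{eq:tstar} has $F_I(1-e^{-\lambda_It})\ge2\epsilon$. Apply Lemma~\ref{lem:spectral}, and Proposition~\ref{prop:noise} with $h=t$. Each of the inequalities $\what T_{alt}(t)>\epsilon$ and $|\what T_{null}(t)|<\epsilon$ then holds with probability at least $1-\rho/2$. This proves part 1.

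The first inequality at $t=t^*$ gives $t^-(\epsilon)\le t^*$. For the null run take $h=t^*+\gamma<\epsilon/C^+$. Then $\delta(h)<\epsilon$, so $t^+(\epsilon)\ge t^*+\gamma$ with probability at least $1-\rho/2$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
Here $C^\pm$ are the constants of \cite{KCC}, so $C^+\ge4\sqrt2L_1^2$. Use the example of Section~\ref{sec:example}, with $k=2$, $A=1$ and all sample sizes equal to a fixed large $n$. The flow exists for all time, so we do not cap the detection times. The constants do not depend on $\sigma$, and $\lambda_2\to0$ as $\sigma\to0$. With the eigenvalues inverted, the right side of \eqref{eq:norm} therefore tends to $2\epsilon$, and the time in \eqref{eq:tstar} tends to $0$. So for any fixed $\epsilon<3/4$ and $0<\gamma<\epsilon/C^+$, the printed hypotheses hold and the printed time window is nonempty once $\sigma$ is small.

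\textbf{Power statement.} The window lies in $[0,\epsilon/C^+]$. There Lemma~\ref{lem:flow} gives, for every sample,
\[
|\what T_{alt}(t)|\le4L_1^2t\le\epsilon/\sqrt2 .
\]
The asserted event $\what T_{alt}(t)>\epsilon$ thus has probability zero.

\textbf{Time statement.} Use training evaluation, and let an independent null run draw both samples from $p$. In each run,
\[
\what T(t)=\int_0^t\ip{v}{e^{-s\Sigma}v}\,ds,\qquad v=\int x\,d(\what p-\what q),\qquad\Sigma=\int xx^\top d(\what p+\what q).
\]
Write the second coordinates of the data as $\sigma$ times fixed uniform variables, and let $\sigma\to0$. Each statistic is increasing in $t$ and converges to $c(1-e^{-\Sigma_{11}t})$, where $c=v_1^2/\Sigma_{11}>0$ almost surely. Hence its detection time converges on $\{c>\epsilon\}$. Choose $\epsilon<3/4$ with $\P(c>\epsilon)\ge0.9$.

The two limits depend only on the first coordinates, so they are independent and identically distributed. With probability at least $0.81/2$, the limiting times are therefore finite and satisfy $t^+\le t^-$. Thus $\P(t^+(\epsilon)-t^-(\epsilon)<\gamma)>0.4$ for small $\sigma$. The printed bound on this probability is $4/n$.

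\textbf{Correcting only the eigenvalues.} Both statements would then require \eqref{eq:norm} at some $r\le\epsilon/C^+$. By \eqref{eq:Delta}, this gives
\[
2\epsilon<\|f_k^*\|^2(1-e^{-\lambda_kr})\le\Delta^2r\le4L_1^2\epsilon/C^+<\epsilon,
\]
which is impossible.
\end{proof}

\end{document}
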